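# Uniform Confidence Intervals for the Mean and Variance of a Random Autoregressive Coefficient

Claude

*Autonomous unpublished manuscript*

**Abstract.** We construct confidence intervals for the mean $\rho$ and the variance $\omega^2$ of the coefficient in a first-order random-coefficient autoregression. They require no knowledge of whether the coefficient is random, the root is near unity, or the series is stationary. The model has no intercept and starts at zero, and $(\rho,\omega)$ ranges over a bounded set with $\rho$ bounded away from $-1$. The coefficient and the disturbance are i.i.d. over time, have ten moments and satisfy an anti-concentration condition. They may be correlated and skewed. We prove that a single t-ratio is asymptotically standard normal, uniformly over these models, as an explicit effective sample size grows. That size stays bounded only if $\rho$ exceeds one by a fixed margin and $\omega=O(\rho^{-T})$, and for this case we give a conservative interval. Otherwise the length of the interval has an explicit order, which at Gaussian laws no uniformly valid interval can improve. A stopping rule removes the local-to-unity parameter without a Bonferroni bound and without loss of rate.

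## 1 Introduction

The random-coefficient autoregressive (RCA) model

$$y_t=(\rho+\omega v_t)y_{t-1}+\varepsilon_t,\qquad t=1,\dots,T, \tag{1}$$

lets the autoregressive root fluctuate around $\rho$ with variance $\omega^2$. Its users want to know how large these two parameters are. They usually cannot tell in advance whether the series is stationary, or whether the root is random at all.

Much work has therefore sought methods that do not depend on the regime. Nicholls and Quinn (1982) treated the stationary case. Berkes, Horváth and Ling (2009) and Aue and Horváth (2011) extended quasi-likelihood estimation to nonstationary series. Hill and Peng (2014) gave an interval for $\rho$ that also allows a nonrandom coefficient. Horváth and Trapani (2019, 2021) developed weighted least squares methods for both stationary and nonstationary data. These results hold the parameters fixed as $T\to\infty$.

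The data, however, lie where the regimes meet. Nishi (2023) emphasized that estimates of $\rho$ are close to one and estimates of $\omega^2$ close to zero. For $\rho=1+a/T$ and $\omega^2=c^2/T^{3/2}$, he showed that correlation between $v_t$ and $\varepsilon_t$ damages existing tests of $\omega^2=0$, and that skewness makes their null distributions nonstandard. He corrected for both and handled the unknown $a$ with a Bonferroni bound. That theory gives a test but no interval for $\omega^2$. Moreover, the six positive estimates in his application have $T\hat\omega^2$ between 0.3 and 17, which suggests the larger scale $\omega^2\asymp1/T$. Nishi and Kurozumi (2022), Tao, Phillips and Yu (2019) and Lieberman and Phillips (2020) study related models on that scale.

When the coefficient is constant, uniform inference on $\rho$ is well understood; see Mikusheva (2007), Andrews and Guggenberger (2014), Magdalinos and Petrova (2025) and Andrews, Li and Zheng (2026). We know of no counterpart for (1) that covers the passage from a constant to a random coefficient, or that covers $\omega^2$.

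This paper supplies one. Under Assumption 1 below, two explicit quantities govern inference: a scale $s$ and an effective sample size $n$. For any linear combination of $\rho$ and $\omega^2$, we construct a t-ratio that is asymptotically standard normal uniformly as $n\to\infty$ (Theorem 2). The intervals for $\rho$ and $\omega^2$ have lengths of order $s/\sqrt n$ and $s^2/\sqrt n$, and at Gaussian laws these orders are optimal (Theorem 3). The result includes local-to-unity, stochastic unit root and mildly explosive sequences. It also includes the boundary of strict stationarity and explosive RCA models, where the correlation acts as a nuisance parameter that we do not estimate consistently.

Our starting point is Nishi's regression of squared residuals on $(1,y_{t-1},y_{t-1}^2)$ with a skewness correction, which he adapted from Campbell and Yogo (2006). We let the correction depend on $y_{t-1}$, as in the quadratic estimating functions of Godambe and Thompson (1989). On the scale $\omega^2\asymp1/T$, this correction passes the nonnormal error in $\hat\rho$ on to $\hat\omega^2$. To remove that effect, we estimate $\rho$ on a held-out stretch by the sign-instrument method of So and Shin (1999); see also Ibragimov, Kim and Skrobotov (2025). We stop when the two sources of error have a predetermined total variance. Stopping to fix a variance is an idea of Lai and Siegmund (1983). The rule used here appears to be new, and it always stops within the sample.

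Section 2 studies a Wald interval, whose validity depends on the regime. Section 3 removes that dependence. Section 4 gives the lower bound, and Section 5 concludes. Proofs are in the appendices.

## 2 The Case of a Known Regime

### 2.1 The effect of $\omega$ on the rates of convergence

Fix a constant $K>1$.

**Assumption 1.**

(a) $y_0=0$, $-1+1/K\le\rho\le K$ and $0\le\omega\le K$.

(b) The pairs $(\varepsilon_t,v_t)$ are i.i.d. with law $F$, mean zero and $\mathbb E v_t^2=1$.

(c) For every unit vector $(u_1,u_2)$, the variable $\zeta=u_1\varepsilon_t+u_2v_t$ satisfies $\mathbb E|\zeta|^{10}\le K$ and $\sup_x\mathbb P(|\zeta-x|\le r)\le Kr^{1/K}$ for all $r>0$.

Let $\Theta$ be the set of such $(\rho,\omega,F)$. Any law with a bounded density and ten moments satisfies (c) for large $K$. Perfect correlation is excluded. Define

$$m_t=\sum_{j=0}^{t-1}\rho^{2j},\qquad s^2=\omega^2+\frac1{m_T},\qquad n=n(\rho,\omega)=\sum_{t=1}^T\min\{1,s^2m_t\},$$

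and put $\gamma=\omega^2+|\rho-1|$. Our target and its rate are

$$\theta=c_1\rho+c_2\omega^2,\qquad R=\frac{|c_1|s+|c_2|s^2}{\sqrt n},$$

where $c=(c_1,c_2)\neq0$ is known and may depend on $T$. Some examples of the orders are as follows.

| Parameters | $n$ | Rate for $\rho$ | Rate for $\omega^2$ |
|---|---|---|---|
| $\rho$ and $\omega>0$ fixed | $T$ | $T^{-1/2}$ | $T^{-1/2}$ |
| $\rho=1+a/T,\ \omega^2=O(1/T)$ | $T$ | $T^{-1}$ | $T^{-3/2}$ |
| $\rho\le1$, any $\omega$ | $T$ | $\{(\gamma+1/T)/T\}^{1/2}$ | $(\gamma+1/T)/\sqrt T$ |
| $\omega=0,\ T(\rho-1)\to\infty$ | $1/(\rho-1)$ | $(\rho-1)\rho^{-T}$ | $(\rho-1)^{3/2}\rho^{-2T}$ |

As $T\to\infty$, $n$ stays bounded only if $\liminf\rho>1$ and $\omega=O(\rho^{-T})$; see Appendix A. In that case the last few observations dominate, and the usual central limit argument is unavailable even when $\omega=0$ (Anderson, 1959).

### 2.2 Removing the skewness

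Let $\nu$ collect the joint moments of $(\varepsilon_t,v_t)$ of orders two to four. Put $\mu_j(y;\omega,\nu)=\mathbb E(\varepsilon_t+\omega yv_t)^j$ and

$$h=\mu_2,\qquad b=\mu_3/\mu_2,\qquad q=\mu_4-\mu_2^2-\mu_3^2/\mu_2 .$$

The laws in Assumption 1 form a weakly compact set, and no $\zeta$ has an atom. By compactness and homogeneity,

$$h\asymp1+\omega^2y^2,\qquad q\asymp h^2,\qquad |b|\le C\sqrt h \tag{2}$$

uniformly. Let $\mathcal N$ be a compact set of moment vectors that contains those allowed by Assumption 1, and on which $\mathbb Ev_t^2=1$ and (2) holds.

A subscript $t$ on $h,b,q$ means evaluation at $y_{t-1}$. With $z_t=y_t-\rho y_{t-1}$, define

$$e_t=z_t/\sqrt{h_t},\qquad \xi_t=(z_t^2-h_t-b_tz_t)/\sqrt{q_t}.$$

These are martingale differences with unit conditional variances, zero conditional covariance and bounded conditional fourth moments. Since $h$ is a quadratic in $y$ with leading coefficient $\omega^2$, we can estimate $\omega^2$ by regression.

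**Step 1 (preliminary estimates).** Round $|y_T/y_{T-1}-y_{T-1}/y_{T-2}|$ up to an integer power of 2, and call the result $\check s$. Put

$$p_t=\frac1{1+\check s^2y_{t-1}^2},\qquad \check\rho=\frac{\sum_t p_ty_{t-1}y_t}{\sum_t p_ty_{t-1}^2},\qquad \check z_t=y_t-\check\rho y_{t-1}.$$

Let $(\check\omega,\check\nu)$ minimize

$$\sum_{t=1}^T\sum_{j=2}^4(1-p_t)p_t^j\{\check z_t^j-\mu_j(y_{t-1};\omega,\nu)\}^2$$

over $[0,K]\times\mathcal N$. Denote the fitted values of $h_t,b_t,q_t$ by $\hat h_t,\hat b_t,\hat q_t$.

**Step 2 (weighted regressions).** For $N\le T$, put

$$I_N=\sum_{t\le N}y_{t-1}^2/\hat h_t,\qquad \hat\rho_N=I_N^{-1}\sum_{t\le N}y_{t-1}y_t/\hat h_t .$$

For a trial value $\varrho$, regress $\check z_t^2-\hat b_t(y_t-\varrho y_{t-1})$ on $(1,y_{t-1},y_{t-1}^2)$ over $t\le N$, with weights $1/\hat q_t$. Let $\hat\omega_N^2(\varrho)$ be the last coefficient, and let $S_N^2$ be the last diagonal entry of the inverse weighted Gram matrix. The function $\hat\omega_N^2(\varrho)$ is affine, with slope $\kappa_N$, say. Put

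$$\hat\theta_N(\varrho)=c_1\varrho+c_2\hat\omega_N^2(\varrho),\qquad d_N=c_1+c_2\kappa_N .$$

The Wald estimator and its variance estimate are

$$\hat\theta=\hat\theta_T(\hat\rho_T),\qquad \hat\sigma^2=c_2^2S_T^2+d_T^2/I_T .$$

We write $A\asymp_pB$ when $\log(A/B)=O_p(1)$.

**Theorem 1.** *Under Assumption 1, consider any sequence in $\Theta$ with $n\to\infty$.*

*(a) $\hat\theta-\theta=O_p(R)$ and $\hat\sigma\asymp_pR$.*

*(b) If $T\gamma\to\infty$, then $(\hat\theta-\theta)/\hat\sigma\Rightarrow N(0,1)$.*

*(c) Suppose $T(\rho-1)\to a$, $T\omega^2\to\bar\omega^2$ and $F\Rightarrow F_0$. Put $H(y)=\mathbb E_{F_0}(\varepsilon_t+\bar\omega yv_t)^2$, let $dY=aY\,dr+\sqrt{H(Y)}\,dW$ with $Y(0)=0$, and define*

$$\mathcal T=\int_0^1\frac{Y\,dW}{\sqrt{H(Y)}}\Big/\Big\{\int_0^1\frac{Y^2\,dr}{H(Y)}\Big\}^{1/2}.$$

*For $\theta=\rho$, the t-ratio converges to $\mathcal T$. For $\theta=\omega^2$, it converges to $(Z+\varkappa\mathcal T)/\sqrt{1+\varkappa^2}$, where $Z$ is standard normal and independent of $W$, and $\varkappa$ is a functional of $Y$. If $\bar\omega=0$, or if all third moments of $F_0$ vanish, then $\varkappa=0$.*

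Part (b) requires neither stationarity nor a rate at which the regimes separate. Part (c) isolates the remaining difficulty. If $T\omega^2\to0$, then $b$ is asymptotically constant, and the regressor $y_{t-1}$ absorbs the error in $\hat\rho_T$. If $T\omega^2$ has a positive limit, the argument fails. The limit then involves the Dickey–Fuller-type variable $\mathcal T$ and the unknown $a$.

## 3 The Case of an Unknown Regime

We now replace $\hat\rho_T$ by an estimator designed to complete the error of the variance regression to a normal variable. Throughout, $\operatorname{sgn}(0)=1$.

**Step 3 (stopping).** Put $\ell=\lceil n(\hat\rho_{\lfloor T/2\rfloor},\check\omega)/4\rceil$ and $N=T-\ell$. Define

$$D_j=\sum_{t=N+1}^{N+j}\frac{|y_{t-1}|}{\sqrt{\hat h_t}},\qquad J=\min\{j\ge1:\ c_2^2S_N^2D_j^2\ge(\ell-j)d_N^2\}. \tag{3}$$

The inequality holds at $j=\ell$, so $J\le\ell$. Finally, let

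$$\tilde\rho=\frac1{D_J}\sum_{t=N+1}^{N+J}\frac{\operatorname{sgn}(y_{t-1})y_t}{\sqrt{\hat h_t}},\qquad \tilde\theta=\hat\theta_N(\tilde\rho),\qquad \tilde\sigma^2=c_2^2S_N^2+\frac{d_N^2J}{D_J^2}.$$

To see the idea, suppose that equality holds in (3) and that $h$ is known. Up to signs, the t-ratio is then

$$\ell^{-1/2}\Big\{\sqrt{\ell-J}\,Z+\sum_{t=N+1}^{N+J}\operatorname{sgn}(y_{t-1})e_t\Big\}.$$

Here $Z$ is the standardized error of the variance regression, which is asymptotically independent of the path. The sum is a martingale that has used $J$ units of variance, and the first term supplies the other $\ell-J$.

**Theorem 2.** *Under Assumption 1,*

$$\lim_{n_0\to\infty}\ \sup\Big|\mathbb P\Big(\frac{\tilde\theta-\theta}{\tilde\sigma}\le x\Big)-\Phi(x)\Big|=0,$$

*where the supremum is over $x\in\mathbb R$, $c\ne0$, and all $T$ and $(\rho,\omega,F)\in\Theta$ with $n\ge n_0$. Along every sequence in $\Theta$ with $n\to\infty$, we have $\tilde\sigma\asymp_pR$.*

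Step 3 gives up part of the sample, which is unnecessary when Theorem 1(b) applies. We can choose between the two intervals with the data, as Magdalinos and Petrova (2025) choose between instruments. Let $U_*$ be uniform on $(1,2)$ and independent of the data, and let $z=\Phi^{-1}(1-\alpha/2)$. Define

$$\mathcal C=\begin{cases}\hat\theta\pm z\hat\sigma&\text{if }T(\check\omega^2+|\hat\rho_T-1|)>U_*\log T,\\ \tilde\theta\pm z\tilde\sigma&\text{otherwise.}\end{cases}$$

Let $\mathcal C^+=\mathcal C$ if $\sum_t(1-p_t)>\log T$. Otherwise, let $\mathcal C^+$ be the convex hull of $\mathcal C$ and $c_1\check\rho\pm(|c_1|\check s+|c_2|\check s^2)\log T$.

**Corollary 1.** *Let Assumption 1 hold.*

*(a) Along every sequence with $n\to\infty$, $\mathbb P(\theta\in\mathcal C)\to1-\alpha$ and $|\mathcal C|\asymp_pR$. If also $T\gamma/\log T\to\infty$, then $\mathcal C$ is the Wald interval with probability tending to one.*

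*(b) $\liminf_{T\to\infty}\inf_{\Theta}\mathbb P(\theta\in\mathcal C^+)\ge1-\alpha$. If $n/\log T\to\infty$, then $\mathbb P(\mathcal C^+=\mathcal C)\to1$.*

**Remark 1.** Theorem 2 extends to any $C^2$ function of $(\rho,\omega^2)$ with nonvanishing gradient, such as the second-moment root $\rho^2+\omega^2$. Linearize at $(\hat\rho_T,\hat\omega_T^2(\hat\rho_T))$ and take the estimated gradient as $c$. By Theorem 1(a), the remainder is $O_p(s^2/n)=o_p(R)$, and the error in $(c_1s,c_2s^2)$ is $o_p(\sqrt nR)$. The proof uses $c$ only through the limit of $(c_1s,c_2s^2)/(\sqrt nR)$, so it is unchanged.

**Remark 2.** Taking $\theta=\omega^2$ gives a test of coefficient constancy. The Wald test of Nishi (2023) also uses the coefficient on $y_{t-1}$, and we do not claim greater power against his local alternatives.

## 4 Optimality of the Length

The next bound holds at each parameter value and each sample size.

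**Theorem 3.** *For every $\epsilon>0$ there is $\delta>0$, depending only on $K$ and $\epsilon$, with the following property. Let $(\rho,\omega,F)\in\Theta$, with $F$ Gaussian and $\rho,\omega\le K-1$. Let $\mathcal J$ be any interval for $\theta$ with coverage at least $1-\alpha$ at all Gaussian points $(\rho',\omega',F')\in\Theta$ satisfying*

$$0\le\rho'-\rho\le s/\sqrt n,\qquad 0\le\omega'^2-\omega^2\le s^2/\sqrt n.$$

*Then $\mathbb P(|\mathcal J|\ge\delta R)\ge1-2\alpha-\epsilon$ under $(\rho,\omega,F)$.*

By the description of bounded $n$ in Section 2.1, these neighboring points have diverging effective sample size whenever $n\to\infty$. Theorem 2 therefore covers them. At Gaussian laws, knowing the regime or knowing that the law is Gaussian cannot improve the order of the length.

## 5 Conclusion and Discussion

Under Assumption 1, inference on $\rho$ and $\omega^2$ can use normal critical values, at the optimal rate, whenever the effective sample size diverges. This holds across the unit root, across the boundary of strict stationarity, and across the passage from a constant to a random coefficient.

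Several questions remain open. We have optimized the order of the length but not its constant. When $n$ is bounded, $\mathcal C^+$ is conservative and may be too long by a logarithmic factor. Deterministic terms, roots near $-1$ and weaker moment conditions are not covered. We also have no simulation evidence on how large $n$ must be in practice.

## Appendix A: Behavior of the Sample Path

As in Andrews, Cheng and Guggenberger (2020), it suffices to show that every sequence in $\Theta$ has a subsequence along which the conclusions hold. We let $T\to\infty$ and pass to subsequences freely. In particular,

$$F\Rightarrow F_0,\qquad(\rho,\omega,\gamma)\to(\rho_0,\omega_0,\gamma_0),\qquad \omega/s\to w\in[0,1].$$

Note that $w=0$ if and only if $\omega^2m_T\to0$. Constants $C$ may depend on the subsequence, except in Lemma A.1 and the proof of Theorem 3, where they depend only on $K$.

Put $x_t=sy_{t-1}$, $\phi(x)=(1+x^2)^{-1/2}$ and $G(x)=x^2\phi^2(x)$. We regard $\mu_j,h,b,q$ as functions of $x$. They then depend only on $\eta=(\omega/s,\nu)$, and $h\le C\phi^{-2}$. The Markov chain

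$$x_1=0,\qquad x_{t+1}=\rho x_t+s\sqrt{h(x_t)}\,e_t$$

is defined for all $t\ge1$. Its transition operator is $\mathsf P$, and $x'$ denotes the state following $x$.

**Lemma A.1.**

*(a) For real $\rho$ and $t\le T$, we have $(1-\rho^2)_+\le1/m_t\le(1-\rho^2)_++1/t$ and $s^2m_t\ge ts^2/(1+ts^2)$.*

*(b) $\mathbb EG(x_t)\le C\min\{1,s^2m_t\}$. If $\omega^2m_T\le1/C$, then $\max_{t\le T}\mathbb E|x_t|^{10}\le C$ and $\sum_{t\le T}\mathbb E|x_t|^j\le Cn$ for $2\le j\le10$.*

**Proof.** If $\rho^2<1$, then $1/m_t=1-\rho^2+\rho^{2t}/m_t$ and $m_t\ge t\rho^{2t}$. Otherwise $m_t\ge t$. This gives the first claim in (a), and hence $1/m_t\le s^2+1/t$, which is the second.

Burkholder's inequality, applied to $y_t=\sum_{j\le t}\rho^{t-j}z_j$, gives

$$\|y_t\|_{10}^2\le Cm_t\big(1+\omega^2\max_{j<t}\|y_j\|_{10}^2\big).$$

By induction, $\|y_t\|_{10}^2\le2Cm_t$ as long as $2C\omega^2m_t\le1$. For other $t$, $s^2m_t$ is bounded below and $G\le1$. Finally, $s^2m_t\le2$ when $\omega^2m_T\le1$. These facts give (b). ∎

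Every sequence has a subsequence of one of three types.

**(D)** $T(\rho-1)\to a$ and $T\omega^2\to\bar\omega^2<\infty$. Then $Ts^2\to\bar s^2\in(0,\infty)$, and $n/T$ tends to a positive continuous function of $(a,\bar\omega^2)$.

**(R)** $T\gamma\to\infty$ and $(\rho-1)_+=O(\omega^2)$. By Lemma A.1(a), $s^2\asymp\gamma$ and $n/T\to1$.

**(E)** $T(\rho-1)\to\infty$ and $\omega^2=o(\rho-1)$. Put $\lambda=\log\rho\asymp\gamma$ and $\tau=\min\{t:s^2m_t\ge1\}\le T$. Since $s^2=o(\lambda)$ and $s^2m_\tau\asymp1$, summing geometric series gives

$$\lambda\tau\to\infty,\qquad s\rho^\tau\asymp\sqrt\lambda,\qquad s^2\tau\to0,\qquad n\asymp T-\tau+1/\lambda. \tag{A.1}$$

In case (E1), $\lambda(T-\tau)$ is bounded, so $n\asymp1/\lambda=o(T)$. In case (E2), $\lambda(T-\tau)\to\infty$, so $w=1$ and $n\sim T-\tau$. Thus bounded $n$ requires (E1) with $\rho_0>1$, and then $\omega=O(\rho^{-T})$.

In (R) and (E), let $a,\bar\omega^2,\bar s^2$ denote the limits of $(\rho-1)/\gamma$, $\omega^2/\gamma$ and $s^2/\gamma$. Put $k=T$ in (D) and $k=\lceil1/\gamma\rceil+1$ in (R). Let $h_0$ be the limit of $h$.

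**Lemma A.2.** *Assume (D), or (R) with $\gamma_0=0$. Start the chain from points converging to a finite limit. Then*

$$\Big(x_{1+\lfloor kr\rfloor},\ k^{-1/2}\sum_{t\le kr}e_t,\ k^{-1/2}\sum_{t\le kr}\xi_t\Big)\Rightarrow(X,W,B),$$

*where $W$ and $B$ are independent standard Brownian motions and $dX=aX\,dr+\bar s\sqrt{h_0(X)}\,dW$.*

**Proof.** The two partial sums converge by the martingale functional central limit theorem. We use two results of Kurtz and Protter (1991, Theorems 2.2 and 5.4) for martingale integrators with bounded variances. First, joint convergence of integrands and integrators implies convergence of the integrals. Second, solutions of stochastic equations converge when the coefficients converge locally uniformly and the limit equation has a unique global solution. Here $\sqrt{h_0}$ is positive and Lipschitz, so the second result applies. ∎

The limit $X$ is a nondegenerate diffusion adapted to $W$. Its occupation measure and its laws at positive times have no atoms.

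Next put $V_p=\phi^{-p}$ for $|p|\le1/(16K)$, and define

$$\Psi(p)=\begin{cases}(\mathbb E_{F_0}|\rho_0+\omega_0v_t|^p-1)/\gamma_0,&\gamma_0>0,\\ ap+\bar\omega^2p(p-1)/2,&\gamma_0=0.\end{cases}$$

**Lemma A.3.** *Assume (R) or (E), and $(\rho_0,\omega_0)\ne(0,0)$. Let $Q=V_p(x')/V_p(x)$. Uniformly in $x$,*

$$|\mathbb EQ-1|+\mathbb E(Q-1)^2\le C\gamma.$$

*Moreover, $(\mathbb EQ-1)/\gamma\to\Psi(p)$ as $T$ and $|x|$ jointly tend to infinity.*

**Proof.** We first show that $\mathbb EQ^4\le C$. This is immediate if $p\ge0$ or $|x|\le1$. Otherwise $Q\le C|\rho+\varsigma\zeta|^{-|p|}$, where $\varsigma^2=\omega^2+s^2/x^2$ and $\zeta$ is as in Assumption 1(c). That assumption gives $\sup_u\mathbb E|\zeta-u|^{-8|p|}\le C$, which settles the case $\omega_0>0$. If $\rho_0\ne0$, the Cauchy–Schwarz inequality gives

$$\mathbb EQ^4\le C+C\varsigma^{-4|p|}\,\mathbb P(|\varsigma\zeta|>|\rho|/2)^{1/2}\le C.$$

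For $\gamma_0>0$, the lemma now follows from uniform integrability.

For $\gamma_0=0$, put $\delta=(x'-x)\phi(x)$. Since $s^2\le C\gamma$, we have $\mathbb E|\delta|^j\le C\gamma^{j/2}$ for $j\le10$. Use Taylor's formula on $\{|\delta|\le1/2\}$, and the Cauchy–Schwarz inequality on the complement, which has probability $O(\gamma^5)$. This gives $\mathbb E(Q-1)^2\le C\gamma$ and, uniformly in $x$,

$$\mathbb EQ-1=(\rho-1)\frac{xV_p'}{V_p}+\frac{s^2hV_p''}{2V_p}+O(\gamma^{3/2}).$$

The remaining claims follow because $s^2h(x)/x^2=\omega^2+O(s^2/|x|)$ for large $|x|$. ∎

Split (R) into (R1), where $\Psi'(0)<0$ or $(\rho_0,\omega_0)=(0,0)$, and (R2), where $\Psi'(0)\ge0$. If $w=0$ in (R), then $1-\rho\sim\gamma$, which is case (R1). Hence in (R2) we have $w>0$, and $\Psi$ is strictly convex. We call (R2) and (E2) the *saturated* cases.

**Lemma A.4.** *Assume (R), and fix $0\le r_1<r_2\le1$. The empirical law of $\{x_t:r_1T<t\le r_2T\}$ converges in probability on $\mathbb R\cup\{\infty\}$ to a nonrandom law $\pi$ that does not depend on $r_1,r_2$. In (R1), $\pi$ is an atomless law on $\mathbb R$. In (R2), it is the point mass at $\infty$.*

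**Proof.** We use the Krylov–Bogolyubov argument. Let $\pi$ be any, possibly random, limit. Let $f'\in C_c^\infty$. As in Lemma A.3, $\mathbb E\{f(x')-f(x)\}^2\le C\gamma$. Telescoping shows that the average of $(\mathsf Pf-f)(x_t)/\gamma$ is $O_p((T\gamma)^{-1/2})$.

If $\gamma_0=0$, then $(\mathsf Pf-f)/\gamma\to axf'+\bar s^2h_0f''/2$ uniformly. Using a countable dense family of $f$, we obtain $(\bar s^2h_0\pi)'=2ax\pi$ on $\mathbb R$, almost surely, in the sense of distributions. So on $\mathbb R$, $\pi$ has a density proportional to

$$h_0(x)^{-1}\exp\int_0^x\frac{2au}{\bar s^2h_0(u)}\,du.$$

This function is integrable if and only if $2a<\bar\omega^2$, that is, in (R1).

If $\gamma_0>0$, take $f\in C_c^\infty$. Then $\mathsf Pf$ converges locally uniformly to the corresponding function for the limiting affine recursion. The convergence is uniform, with a limit vanishing at infinity, unless $(\rho_0,\omega_0)=(0,0)$. In that exceptional case $w=0$, and Lemma A.1 gives tightness. So the restriction of $\pi$ to $\mathbb R$ is invariant for the limiting recursion.

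Consider a recursion $x'=A_1x+A_2$ with $\mathbb E\log^+(|A_1|+|A_2|)<\infty$ and no almost sure fixed point. It has an invariant probability if and only if $\mathbb E\log|A_1|<0$, and that probability is unique (Vervaat, 1979; Goldie and Maller, 2000). Here the condition is (R1), and Assumption 1(c) rules out atoms.

In both cases, therefore, $\pi(\mathbb R)=0$ in (R2). It remains to prove tightness in (R1). If $w=0$, use Lemma A.1. Otherwise choose $p>0$ with $\Psi(p)<0$. Lemma A.3 gives $\mathsf PV_p\le(1-\gamma/C)V_p+C\gamma$, so $\sup_t\mathbb EV_p(x_t)\le C$. ∎

**Lemma A.5.** *Assume (E), and put $\Upsilon_T=\sqrt\lambda\sum_{j\le\tau/4}\rho^{-j}\varepsilon_j$.*

*(a) We have $|\Upsilon_T|\asymp_p1$ and $\max_{t\le\tau}\rho^{\tau-t}|x_t|=O_p(1)$. For each fixed $L$, uniformly in $\tau/4<t\le\tau+L/\lambda$,*

$$x_t=s\lambda^{-1/2}\rho^{t-1}(\Upsilon_T+o_p(1)),\qquad\text{so that}\qquad |x_t|\asymp_p\rho^{t-\tau}.$$

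*(b) We have $\sup_{t\ge\tau-1}|x_t|^{-1}=O_p(1)$ and $\sum_{t>\tau}\phi(x_t)=O_p(1/\lambda)$.*

**Proof.** The variable $\Upsilon_T$ has bounded variance. If $\lambda\to0$, it has a nondegenerate normal limit. Otherwise Assumption 1(c), applied to its first term, keeps it away from zero.

We have $\mathbb Ey_t^2=(\rho^2+\omega^2)\mathbb Ey_{t-1}^2+\mathbb E\varepsilon_t^2$. By (A.1), $\mathbb Ey_t^2\le Cm_t$ for $t\le\tau+L/\lambda$. Consider the martingale

$$\sqrt\lambda\rho^{-t}y_t=\sqrt\lambda\sum_{j\le t}\rho^{-j}(\varepsilon_j+\omega v_jy_{j-1}).$$

The terms involving $v_j$ have total variance $O(\omega^2\tau)=o(1)$. The terms involving $\varepsilon_j$ with $j>\tau/4$ have total variance $O(\rho^{-\tau/2})=o(1)$. Doob's inequality gives (a).

For (b), take $V=V_p$ with $p<0$, so that $\Psi(p)<0$ and $\phi\le V$. Lemma A.3 gives $x_*$ such that $\mathsf PV\le(1-\lambda/C)V$ on $\{|x|>x_*\}$. Let $t_L=\tau+\lceil L/\lambda\rceil$. By the supermartingale inequality, the conditional probability of visiting $[-x_*,x_*]$ after $t_L$ is at most $V(x_{t_L})/V(x_*)$. By (a), this is small in probability when $L$ is large. The expected sum of $V(x_t)$ from $t_L$ until such a visit is at most $C/\lambda$. Together with (a), this proves (b). ∎

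Lemmas A.1–A.5 imply that in every case

$$\sum_{t\le T}G(x_t)\asymp_pn. \tag{A.2}$$

**Lemma A.6.** *In every case, $\check s\asymp_ps$.*

**Proof.** We first show that $1/x_T$ and $1/x_{T-1}$ are $O_p(1)$. This follows from Lemma A.2 in (D), from Lemma A.5 in (E), and from Assumption 1(c) in (R) when $\gamma_0>0$.

In (R) with $\gamma_0=0$, condition on the state $k$ periods earlier. It suffices to treat sequences of starting points $x$ that converge or diverge. Lemma A.2 handles the first kind. For the second kind, the state after $k$ steps is $\Pi x+O_p(1)$, where $\Pi$ is a product of $k$ factors $\rho+\omega v_t$. Expanding the logarithm gives $|\Pi|\asymp_p1$, so that state diverges.

Before rounding, $\check s/s=|z_T/x_T-z_{T-1}/x_{T-1}|$. Given the past, $z_t/x_t$ is $(x_t^{-2}+\omega^2/s^2)^{1/2}$ times a variable $\zeta$ as in Assumption 1(c). Hence $\check s/s=O_p(1)$. At $t=T$ the scale factor is bounded away from zero in probability, because either $w>0$ or $x_T=O_p(1)$. Assumption 1(c) then gives $s/\check s=O_p(1)$. ∎

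The last lemma controls the nuisance regressors at and beyond the stationarity boundary.

**Lemma A.7.** *In (R2), uniformly in $\lfloor T/2\rfloor\le N\le T$,*

$$\sum_{t\le N}\phi(x_t)=O_p(1)\,\operatorname{eig}_{\min}\Big(\sum_{t\le N}\phi^4(x_t)(1,x_t)^\top(1,x_t)\Big).$$

**Proof.** By strict convexity, we can choose $p<0$ with $\Psi(p)\ne0$. Put $V=V_p$, so that $\phi\le V\le1$. Lemma A.3 gives $x_*$ such that

$$\operatorname{sgn}(\Psi(p))(\mathsf PV-V)\ge\gamma V/C-C\gamma1\{|x|\le x_*\}.$$

Also,

$$\sum_{t\le N}(\mathsf PV-V)(x_t)=V(x_{N+1})-V(x_1)-M_N,$$

where $M$ is a martingale with $\langle M\rangle_N\le C\gamma\sum_{t\le N}V(x_t)$. The inequality of Dubins and Savage (1965) bounds the probability that $|M_N|\ge\delta\langle M\rangle_N+L$ for some $N$ by $2/(1+\delta L)$. Taking $\delta$ small yields, uniformly in $N$,

$$\sum_{t\le N}\phi(x_t)\le C\,\#\{t\le N:|x_t|\le x_*\}+O_p(k). \tag{A.3}$$

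Form blocks of $k$ consecutive times. The first starts at $t=1$. Each later block starts at the first visit to $[-x_*,x_*]$ after the preceding block ends. Let $\Xi_i\in[0,1]$ be the smallest eigenvalue of the average of $\phi^4(x_t)(1,x_t)^\top(1,x_t)$ over block $i$. Put $\Xi_i=1$ if that block does not exist.

The conditional law of $1/\Xi_i$ is asymptotically tight, uniformly over starting points in $[-x_*,x_*]$. For $\gamma_0=0$ this follows from Lemma A.2. For $\gamma_0>0$ it follows from Assumption 1(c), applied to the first two states. Hence the conditional mean of $\Xi_i$ is at least $1/C$.

The Hájek–Rényi inequality for large $j$, and tightness of $1/\Xi_1$ for the remaining $j$, give

$$\sup_j\ j\Big/\sum_{i\le j}\Xi_i=O_p(1).$$

Suppose $j$ blocks are complete by time $N$; note that $j\ge1$ because $k=o(T)$. The count in (A.3) is then at most $k(j+1)$, while the eigenvalue in the lemma is at least $k\sum_{i\le j}\Xi_i$. ∎

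## Appendix B: Proofs of Results in Section 2

Assume $n\to\infty$ unless stated otherwise. Put $T_0=\lfloor T/2\rfloor$ in (D) and (R), and $T_0=T-\lfloor n/2\rfloor$ in (E). "Uniformly" means uniformly in $T_0\le N\le T$. Define the set of active powers by

$$\mathcal A=\{0,1,2\}\text{ in (D) and (R1)},\qquad \mathcal A=\{1,2\}\text{ in (E1)},\qquad \mathcal A=\{2\}\text{ in (R2) and (E2)}.$$

Let $f_t=(x_t^j/\sqrt{q_t})_{j\in\mathcal A}$, and let $\iota$ select the last coordinate. We use four averages,

$$\Gamma_N=\frac1n\sum_{t\le N}f_tf_t^\top,\quad \Lambda_N=\frac1n\sum_{t\le N}\frac{f_tx_tb_t}{\sqrt{q_t}},\quad \mathcal I_N=\frac1n\sum_{t\le N}\frac{x_t^2}{h_t},\quad \mathcal D_N=\frac1n\sum_{T_0<t\le N}\frac{|x_t|}{\sqrt{h_t}},$$

and three martingales,

$$\mathcal M_N=\frac1{\sqrt n}\sum_{t\le N}f_t\xi_t,\quad \mathcal V_N=\frac1{\sqrt n}\sum_{t\le N}\frac{x_te_t}{\sqrt{h_t}},\quad \mathcal U_N=\frac1{\sqrt n}\sum_{T_0<t\le N}\operatorname{sgn}(x_t)e_t .$$

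**Lemma B.1.** *Let $u_0=\lim(T_0-T)/n$. On the time scale $N=T+un$, the seven processes converge jointly to continuous limits on $[u_0,0]$, with the following properties.*

*(a) $\Gamma(u)$ is positive definite, $\mathcal I(u)>0$, and $\mathcal D$ is strictly increasing.*

*(b) There is a filtration $(\mathcal G_u)$ to which all limits except $\mathcal M$ are adapted, and in which $\mathcal U$ is a standard Brownian motion.*

*(c) Given $\mathcal G_0$, the process $\mathcal M$ is centered Gaussian, and $\mathcal M(u)$ has variance $\Gamma(u)$.*

*(d) Outside (D), $\mathcal V(0)/\sqrt{\mathcal I(0)}$ is standard normal and independent of the four averages.*

**Proof.** In (D), apply Lemma A.2 and the convergence of stochastic integrals, and use the filtration of $W$. The sign function can be approximated by continuous functions because $X$ spends no time at zero. The limit $\mathcal M$ is an integral of a function of $X$ against the independent motion $B$, which gives (c).

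In the other cases, the summands of the averages are continuous functions of $x_t$ that converge locally uniformly. If $w>0$, they are bounded and converge uniformly, with equal limits at $\pm\infty$. If $w=0$, their large values are negligible by Lemma A.1(b). In (R), Lemma A.4 therefore gives nonrandom limits.

In (E2), Lemma A.5 gives nonrandom limits, determined by the times $t>\tau$ and the values at infinity. In (E1), it gives

$$x_{T+\lfloor un\rfloor}\Rightarrow\Upsilon e^{\beta u},\qquad u\le0,$$

where $\beta=\lim\lambda n\in(0,\infty)$ and $\Upsilon\ne0$ is the limit of a constant multiple of $\Upsilon_T$. The times before $T-Ln$ are negligible as $L\to\infty$, since $0\notin\mathcal A$. These descriptions give (a).

The predictable covariations of the martingales are $\Gamma_N$, $\mathcal I_N$, $\mathcal D_N$ and $(N-T_0)/n$. Those between $\mathcal M$ and $(\mathcal V,\mathcal U)$ are exactly zero. The fourth moments of the increments sum to $O(1/n)$. Apply the martingale functional central limit theorem. In (E), do so conditionally on the first $\lfloor\tau/4\rfloor$ innovations, whose own contribution is negligible. This gives (b)–(d), with the filtration generated by $(\mathcal V,\mathcal U)$ and, in (E1), by $\Upsilon$. ∎

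**Lemma B.2.** *We have $\Delta:=(\check\rho-\rho)/s=O_p(n^{-1/2})$, even when $n$ is bounded. Write $\mu_j(x)=\sum_{i\le j}\mu_{ji}x^i$. If $n\to\infty$, then $\check\mu_{ji}-\mu_{ji}\to_p0$ for all $i\le j$ in the unsaturated cases, and for $i=j$ in the saturated cases. In particular, $\check\omega^2-\omega^2=o_p(s^2)$.*

**Proof.** We use Le Cam's discretization argument. By Lemma A.6, with probability arbitrarily close to one, $\check s$ takes one of boundedly many nonrandom values of order $s$. We may therefore treat it as nonrandom. Then $p_t\asymp\phi^2(x_t)$ and $1-p_t\asymp G(x_t)$.

We have $\Delta=\sum p_tx_tz_t/\sum p_tx_t^2$. The numerator has variance $O(n)$, so (A.2) gives the first claim.

For $i\le j\le4$,

$$\sum_t(1-p_t)p_t^jx_t^i\{\check z_t^j-\mu_j(x_t)\}=O_p(\sqrt n).$$

Indeed, with $z_t$ in place of $\check z_t$, this is a martingale with variance $O(n)$. Since $\check z_t=z_t-\Delta x_t$, the replacement costs at most $C|\Delta|\sum G(x_t)(1+|\phi(x_t)z_t|^3)=O_p(\sqrt n)$.

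Let $\boldsymbol\delta$ be the vector of coefficient errors. Comparing the criterion at the estimate and at the truth gives

$$\frac1n\sum_{t,j}(1-p_t)p_t^j\{\check\mu_j(x_t)-\mu_j(x_t)\}^2\le O_p(n^{-1/2})\,|\boldsymbol\delta|. \tag{B.1}$$

Put $\check w=\check\omega/s$. Then $|\boldsymbol\delta|\le C(1+\check w^4)$, and $\check\mu_4\ge\check w^4x^4/C$ by (2). The left side of (B.1) is therefore at least $\check w^8(Cn)^{-1}\sum G^5(x_t)-O_p(1)$. The average of $G^5$ is bounded away from zero in probability. Hence $\check w$ and $\boldsymbol\delta$ are $O_p(1)$, and the left side of (B.1) tends to zero.

In the unsaturated cases, the limiting occupation measure weighted by $G$ has infinite support in $\mathbb R$. The limiting Gram matrices in (B.1) are thus nonsingular. In the saturated cases, their only nonzero entries are the positive ones belonging to the leading coefficients. Finally, $\mu_{22}=\omega^2/s^2$. ∎

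Put hats on the four averages when $h,b,q$ are replaced by their estimates. Similarly, let $\hat{\mathcal M},\hat{\mathcal V},\hat{\mathcal U}$ have the summands

$$\big(x_t^j/\hat q_t\big)_{j\in\mathcal A}(z_t^2-h_t-\hat b_tz_t),\qquad x_tz_t/\hat h_t,\qquad \operatorname{sgn}(x_t)z_t/\sqrt{\hat h_t}.$$

**Lemma B.3.** *Each hatted process differs from its unhatted version by $o_p(1)$, uniformly. Also, $\sum_{t\le N}x_t^{j+1}z_t/\hat q_t=O_p(\sqrt n)$ uniformly, for $j\in\mathcal A$.*

**Proof.** Let $\eta^\circ$ range over $[w/2,2]\times\mathcal N$ if $w>0$, and over $[0,1]\times\mathcal N$ if $w=0$. This set contains $\check\eta=(\check\omega/s,\check\nu)$ with probability tending to one. Cover it by the interiors of finitely many small boxes on which (2) holds.

On each box, let $\|g\|^2$ be the sum of the squared $L^2$ norms of all derivatives of $g$ of order at most one in each coordinate of $\eta^\circ$. This Hilbert norm is a tensor product of one-dimensional $H^1$ norms. It therefore dominates the supremum norm and the Hölder-$1/2$ seminorm.

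Let $\chi_t$ be $e_t$ or $(z_t^2-h_t)/h_t$. Both are martingale differences with bounded conditional variance. Lenglart's inequality for the squared norm gives, for nonrandom $A$,

$$\sum_t\|g(x_t;\cdot)\|^2=O_p(A^2)\quad\Longrightarrow\quad\max_N\Big\|\sum_{t\le N}g(x_t;\cdot)\chi_t\Big\|=O_p(A). \tag{B.2}$$

Write $h^\circ,b^\circ,q^\circ$ for the functions at $\eta^\circ$. The martingale sums in the lemma correspond to the following choices of $g$:

$$\frac{x^jh}{q^\circ},\qquad\frac{x^jb^\circ\sqrt h}{q^\circ},\qquad\frac{x^{j+1}\sqrt h}{q^\circ},\qquad\frac{x\sqrt h}{h^\circ},\qquad\operatorname{sgn}(x)\sqrt{h/h^\circ}.$$

If $w>0$, differentiation does not raise the order in $x$. The first three have norm at most $C|x|^j\phi^2$, the fourth at most $C|x|\phi$, and the fifth at most $C$. If $w=0$, differentiation costs at most a factor $1+|x|$. The norms are then at most $C(1+|x|)^5$, with a factor $|x|$ at the origin except when $j=0$ or $g$ is the fifth function.

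Now $j=0$ occurs only when $n\asymp T$, and the fifth function is summed over $O(n)$ times. By Lemma A.1(b), (B.2) therefore holds with $A=\sqrt n$. This proves the last claim of the lemma. It also shows that the normalized sums are asymptotically equicontinuous in $\eta^\circ$, uniformly in $N$. There are three cases.

1. *Unsaturated, with $w>0$.* Lemma B.2 gives $\check\eta-\eta\to_p0$, so equicontinuity suffices.

2. *$w=0$.* By equicontinuity, we may set the first coordinates of $\check\eta$ and $\eta$ to zero. Then $h^\circ,b^\circ,q^\circ$ are constants determined by the coefficients $\mu_{j0}$, which are estimated consistently.

3. *Saturated.* Here $j=2$. Each $g$ equals $\bar g(\eta^\circ)G(x)$ or $\bar g(\eta^\circ)G(x)\operatorname{sgn}(x)$, plus a remainder. The remainder has norm at most $C|x|\phi^2$, or $C\phi$ for the fifth function. By Lemmas A.4 and A.5, these bounds sum to $o_p(n)$ over the relevant times, so (B.2) removes the remainders. The factor $\bar g$ depends smoothly on the leading coefficients $\mu_{jj}$ alone, and these are estimated consistently.

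The same three cases handle the four averages. Their summands have norms totaling $O_p(n)$, so the triangle inequality replaces (B.2). ∎

**Lemma B.4.** *Uniformly, up to terms that are $o_p(1)$,*

$$\frac{\sqrt n}{s^2}\{\hat\omega_N^2(\rho)-\omega^2\}=\iota^\top\Gamma_N^{-1}\mathcal M_N,\qquad\frac{nS_N^2}{s^4}=\iota^\top\Gamma_N^{-1}\iota,\qquad\frac{\kappa_N}{s}=\iota^\top\Gamma_N^{-1}\Lambda_N,$$

$$\frac{\sqrt n}{s}(\hat\rho_N-\rho)=\frac{\mathcal V_N}{\mathcal I_N},\qquad\frac{s^2I_N}{n}=\mathcal I_N .$$

**Proof.** The second line follows from Lemma B.3. At $\varrho=\rho$, the response in Step 2 is

$$(h_t+\Delta^2x_t^2)+(z_t^2-h_t-\hat b_tz_t)-2\Delta x_tz_t .$$

The first bracket is fitted exactly, and its coefficient on $x_t^2$ is $\omega^2/s^2+O_p(1/n)$. If all three powers are active, Lemmas B.2 and B.3 complete the proof.

Otherwise, use the Frisch–Waugh theorem. Regress each active column $x_t^j/\sqrt{\hat q_t}$ on the inactive columns, and call the coefficients $\beta_{ij}$, $i\notin\mathcal A$. We will find nonrandom $A_i$ such that

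$$\sum_{t\le T}x_t^{2i}\phi^4(x_t)=O_p(A_i^2),\qquad A_i\beta_{ij}=o_p(\sqrt n)\ \text{uniformly}. \tag{B.3}$$

This suffices, for the following reason. In the cases at hand, either $w>0$ or $\max_{t\le T}|x_t|=O_p(1)$. So the fitted part of each active column has norm $o_p(\sqrt n)$. By the Cauchy–Schwarz inequality, subtracting it changes $\hat\Gamma$ and $\hat\Lambda$ by $o_p(1)$. By (B.2), inactive column $i$ has inner product $O_p(A_i)$ with the weighted noise. Hence $\hat{\mathcal M}$ also changes by $o_p(1)$.

In (E1), take $A_0^2=T$. Since $\sum|x_t|=O_p(n)$, we have $\beta_{0j}=O_p(n/T)$. This gives (B.3) because $n=o(T)$.

In (R2), take $A_0^2=A_1^2=\sum\mathbb E\phi^2(x_t)$, which is $o(n)$ by Lemma A.4. The cross products with the active column are at most $C\sum\phi(x_t)$. Lemma A.7 therefore gives $\beta_{i2}=O_p(1)$.

In (E2), take $A_0^2=\tau$ and $A_1^2=1/\lambda$. By Lemma A.5, the squared norm of inactive column $i$ is $\asymp_pA_i^2$. All cross products of distinct columns are at most $C\sum|x_t|\phi^2(x_t)=O_p(1/\lambda)$. Since $\lambda\tau\to\infty$, the inactive columns are asymptotically orthogonal. Thus $A_i\beta_{i2}=O_p(\lambda^{-1/2})=o_p(\sqrt n)$. ∎

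**Proof of Theorem 1.** Pass to a subsequence on which $(c_1s,c_2s^2)/(\sqrt nR)\to(\bar c_1,\bar c_2)$, so that $|\bar c_1|+|\bar c_2|=1$. We have the identity

$$\hat\theta_N(\varrho)-\theta=c_2\{\hat\omega_N^2(\rho)-\omega^2\}+d_N(\varrho-\rho). \tag{B.4}$$

At a time $u$, define

$$\bar S^2=\iota^\top\Gamma^{-1}\iota,\qquad \bar d=\bar c_1+\bar c_2\,\iota^\top\Gamma^{-1}\Lambda,\qquad Z=\iota^\top\Gamma^{-1}\mathcal M/\bar S. \tag{B.5}$$

By Lemma B.1(c), $Z$ is standard normal and independent of $\mathcal G_0$. Also, $\bar c_2$ and $\bar d$ cannot both vanish. Lemma B.4, with $u=0$, gives jointly

$$\frac{\hat\theta-\theta}{R}\Rightarrow\bar c_2\bar SZ+\bar d\,\frac{\mathcal V(0)}{\mathcal I(0)},\qquad\frac{\hat\sigma^2}{R^2}\Rightarrow\bar c_2^2\bar S^2+\frac{\bar d^2}{\mathcal I(0)}>0.$$

This proves (a), and Lemma B.1(d) gives (b).

In (D), $X=\bar sY$ and $\mathcal V(0)/\sqrt{\mathcal I(0)}=\mathcal T$. This gives (c), with $\varkappa=\iota^\top\Gamma^{-1}\Lambda/(\bar S\sqrt{\mathcal I})$ evaluated at $u=0$. Under either condition at the end of (c), the limit of $b$ is constant. Then $\Lambda$ is a multiple of the column of $\Gamma$ belonging to the power 1, so $\varkappa=0$. ∎

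## Appendix C: Proofs of Results in Sections 3 and 4

**Lemma C.1.** *If $n\to\infty$, then jointly with the limits in Lemma B.1, $\ell/n\Rightarrow\bar\ell$, where $\bar\ell$ is $\mathcal G_{u_0}$-measurable and $0<\bar\ell<|u_0|$. Outside (D), $\bar\ell=1/4$.*

**Proof.** Write $\rho^*=\hat\rho_{\lfloor T/2\rfloor}$. Let stars on $m_t,s,n$ denote evaluation at $(\rho^*,\check\omega)$.

In (D), Lemma B.4 shows that $T(\rho^*-1)$ converges to a $\mathcal G_{u_0}$-measurable variable. Lemma B.2 gives $T\check\omega^2\to_p\bar\omega^2$. So $n^*/T$ converges to a positive continuous function of these limits, and $\ell\le\lceil T/4\rceil$.

In (R), both $\rho^*-\rho$ and $\check\omega^2-\omega^2$ are $o_p(\gamma)$. Lemma A.1(a) gives $Ts^{*2}\to_p\infty$, and then $n^*/T\to_p1$.

In (E), put $A^2=\sum_{t\le T/2}\min\{1,s^2m_t\}$. Since $T\ge\tau$, we have $A^2\ge\rho^{-\tau}/(C\lambda)$. Lemmas A.1(b) and A.5 give $\sum_{t\le T/2}G(x_t)\asymp_pA^2$. Applying (B.2) to the numerator of $\rho^*-\rho$ yields

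$$\rho^*-\rho=O_p(s/A)=O_p(\lambda\rho^{-\tau/2})=o_p(1/\tau).$$

Hence $m_t^*/m_t\to_p1$ uniformly in $t\le\tau+L/\lambda$, for every fixed $L$.

In (E1), this range includes $T$. In (E2), it shows by monotonicity that $1/m_T^*$, like $1/m_T$, is $o_p(s^2)$. In both cases $s^*/s\to_p1$. The terms of $n^*$ with $t\le\tau$ are then uniformly asymptotic to those of $n$. The later terms lie between $\min\{1,s^{*2}m_\tau^*\}\to_p1$ and $1$. Thus $n^*/n\to_p1$. ∎

**Proof of Theorem 2.** Take any sequence with $n\to\infty$, and use Skorokhod's representation to make the preceding convergences almost sure. Evaluate (B.5) at $u=-\bar\ell$. Since $\bar\ell$ is $\mathcal G_0$-measurable, $Z$ is again standard normal and independent of $\mathcal G_0$. For $0\le v\le\bar\ell$, put

$$\mathcal B(v)=\mathcal U(v-\bar\ell)-\mathcal U(-\bar\ell),\qquad\bar D(v)=\mathcal D(v-\bar\ell)-\mathcal D(-\bar\ell).$$

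By Lemma C.1, $\mathcal B$ is a Brownian motion in the filtration $(\mathcal G_{v-\bar\ell})$. The process $\bar D$ is adapted, and $\bar\ell,\bar S,\bar d$ are known at $v=0$.

Divide the inequality in (3) by $R^2n^2/s^2$, and set $j=vn$. By Lemmas B.3 and B.4, the difference of its two sides converges uniformly to

$$\bar c_2^2\bar S^2\bar D(v)^2-(\bar\ell-v)\bar d^2 .$$

This function is continuous and strictly increasing. It is nonpositive at $0$ and nonnegative at $\bar\ell$. Its unique zero $\bar J$ is therefore a stopping time, and $J/n\to\bar J$.

Write $\tilde\rho-\rho=U_J/D_J$, where $U_J=\sqrt n(\hat{\mathcal U}_{N+J}-\hat{\mathcal U}_N)$. On the event $\{\bar d\ne0\}$, we have $\bar J>0$ and $|\bar c_2|\bar S=\sqrt{\bar\ell-\bar J}\,|\bar d|/\bar D(\bar J)$. By (B.4),

$$\frac{\tilde\theta-\theta}{R}\to\bar c_2\bar SZ+\frac{\bar d\,\mathcal B(\bar J)}{\bar D(\bar J)},\qquad\frac{\tilde\sigma^2}{R^2}\to\frac{\bar\ell\,\bar d^2}{\bar D(\bar J)^2}\in(0,\infty).$$

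Consequently,

$$\frac{\tilde\theta-\theta}{\tilde\sigma}\to\frac{\operatorname{sgn}(\bar c_2)\sqrt{\bar\ell-\bar J}\,Z+\operatorname{sgn}(\bar d)\,\mathcal B(\bar J)}{\sqrt{\bar\ell}}. \tag{C.1}$$

On the event $\{\bar d=0\}$, we have $\bar c_2\ne0$ and $\bar J=0$. The stopping rule gives $|d_N|/D_J\le|c_2|S_N/\sqrt{\ell-J}$. Since $U_J=o(\sqrt n)$ and $J=o(n)$, both $d_NU_J/D_J$ and $d_N\sqrt J/D_J$ are $o(|c_2|S_N)$. Hence $\tilde\sigma/R\to|\bar c_2|\bar S>0$, and (C.1) holds again.

Given $\mathcal G_0$, the characteristic function at $\varsigma$ of the limit in (C.1) is

$$e^{-\varsigma^2/2}\exp\Big\{\frac{i\varsigma\operatorname{sgn}(\bar d)\,\mathcal B(\bar J)}{\sqrt{\bar\ell}}+\frac{\varsigma^2\bar J}{2\bar\ell}\Big\}.$$

The second factor is a bounded exponential martingale evaluated at the stopping time $\bar J\le\bar\ell$, so it has mean one. The limit is therefore standard normal. The sequence was arbitrary, and Pólya's theorem gives uniformity in $x$. ∎

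**Proof of Corollary 1.** Put $\hat\gamma=\check\omega^2+|\hat\rho_T-1|$. By Lemmas B.2 and B.4,

$$\hat\gamma-\gamma=o_p(s^2)+O_p(s/\sqrt n).$$

In (D), $T\hat\gamma=O_p(1)$, so the stopped interval is chosen with probability tending to one. In (R) and (E), $\hat\gamma/\gamma\to_p1$. Pass to a subsequence on which $T\gamma/\log T\to L\in[0,\infty]$. With probability tending to one, the Wald interval is chosen exactly when $U_*<L$. This event is independent of the data, so Theorems 1 and 2 give (a).

For (b), sequences with $n\to\infty$ are covered by (a), because $\mathcal C\subset\mathcal C^+$. Lemma A.6 and (A.2) give $\sum(1-p_t)\asymp_pn$, which proves the last claim. If $n$ is bounded, the enlargement occurs with probability tending to one. In that case $\check\rho-\rho=O_p(s)$, $\omega^2\le s^2$ and $\check s\asymp_ps$. The added interval therefore covers $\theta$ with probability tending to one. ∎

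**Proof of Theorem 3.** We use Le Cam's two-point method. If $|c_1|s\ge|c_2|s^2$, raise $\rho$ by $2\delta s/\sqrt n$. Otherwise raise $\omega^2$ by $2\delta s^2/\sqrt n$, and shrink $\operatorname{Cov}(\varepsilon_t,v_t)$ so that $\omega\operatorname{Cov}(\varepsilon_t,v_t)$ is unchanged.

Shrinking the covariance moves the eigenvalues of the covariance matrix toward each other, so Assumption 1(c) is preserved. For small $\delta$, the new point is one of the neighbors in the theorem. Its target $\theta'$ satisfies $|\theta'-\theta|\ge\delta R$.

The conditional laws are Gaussian. In the first case, the Kullback–Leibler divergence from the original to the perturbed model is $2\delta^2n^{-1}\sum\mathbb E(x_t^2/h_t)$. In the second case, the conditional variance is multiplied by $1+u_t$, where $u_t=2\delta x_t^2/(\sqrt n\,h_t)$. The divergence is then

$$\frac12\sum_t\mathbb E\Big\{\log(1+u_t)-\frac{u_t}{1+u_t}\Big\}\le\frac{\delta^2}n\sum_t\mathbb E(x_t^2/h_t)^2 .$$

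If $\omega^2m_T\le1/C$, Lemma A.1(b) bounds both sums of expectations by $Cn$. Otherwise $\omega/s$ is bounded below, so $x_t^2/h_t\le CG(x_t)$ and the same bound holds. The divergence is thus at most $C\delta^2$.

By Pinsker's inequality, the total variation distance is at most $\epsilon$ for small $\delta$. Under the original model, $\mathcal J$ then contains both $\theta$ and $\theta'$ with probability at least $1-2\alpha-\epsilon$. ∎
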